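# The Cost of Relaxing Similarity Control with Required Events

Claude

*Autonomous unpublished manuscript*

**Abstract.** The similarity control problem with required events compares a supervised system with its specification by covariant-contravariant simulation, and can be decided in exponential time. This paper determines the cost of using coarser relations that still enforce the required events along every run: the failure trace, ready trace and possible worlds preorders, taken relative to these events. Plants and specifications are finite, and supervisors are nondeterministic and observe all events. For each of the three preorders, every solvable instance still has a maximally permissive supervisor. However, solvability is 2EXPTIME-complete, and the smallest solution can have doubly exponentially many states. If equivalence with the specification is demanded, solvability is 2EXPSPACE-complete for failure and ready traces, and 3EXPTIME-complete for possible worlds. All these lower bounds hold with two events, one of which is required.

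## 1 Introduction

In supervisory control theory [9], a plant is composed with a supervisor that may disable controllable events, and the result is compared with a specification. For nondeterministic systems, much depends on the behavioral relation used in this comparison. With simulation, solvability can be decided in polynomial time [16]. With bisimilarity, there is a small model theorem [17] and an exponential-time test [13].

Wang, Zhu, van Glabbeek, Zhang and Li [15] placed a family of problems between these two. Some events are declared *required*, and the supervised system must enable them whenever the specification does. They formalize this by covariant-contravariant simulation (cc-simulation). They prove that solvability can be decided in exponential time, and that a solvable instance has a maximally permissive supervisor with at most $2^{|X||Z|}$ states. Here $X$ and $Z$ are the state sets of the plant and the specification.

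However, cc-simulation asks for more than safety and the availability of required events. For example, consider a check-out scanner and its specification, written as process terms:

$$G=\mathit{start}.(\mathit{scan}.\mathit{cancel}+\mathit{scan}.\mathit{help}),\qquad R=\mathit{start}.\mathit{scan}.\mathit{cancel}+\mathit{start}.\mathit{scan}.\mathit{help}.$$

Let *start* and *scan* be uncontrollable, and let *cancel* and *help* be required. Each run of $G$ is matched by a run of $R$ that offers the same required events at every step, so no customer is denied anything. Yet the problem of [15] has no solution. A cc-simulation has to select a branch of $R$ at *start*, after which the plant may scan into the other case.

It is therefore natural to ask how much of [15] survives when the specification may be matched to a whole run. Relations of this kind are well established in supervisory control. Overkamp [8] uses failures, while Shayman and Kumar [10] and Heymann and Lin [5] use trajectory models, a form of failure trace semantics. These works give existence conditions and synthesis methods in their own frameworks. We know of no earlier tight bounds for the problems below.

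This paper makes the following contributions.

(1) We show that decidability and maximal permissiveness extend to the failure trace, ready trace and possible worlds preorders [3, 14], relative to any set of required events.

(2) We show that the exponential bounds do not extend. For *every* relation between possible worlds and failure trace refinement, solvability is 2EXPTIME-hard, and solutions may need $2^{2^{\Omega(|Z|)}}$ states. Both bounds hold for a fixed plant with two events.

(3) We determine the complexity of achieving equivalence with a specification, or a behavior between two specifications.

| Relation | Refinement | Equivalence or range |
|---|---|---|
| failure traces | 2EXPTIME-complete | 2EXPSPACE-complete |
| ready traces | 2EXPTIME-complete | 2EXPSPACE-complete |
| possible worlds | 2EXPTIME-complete | 3EXPTIME-complete |

Several ingredients come from earlier work. The synthesis follows the fixpoint method of [15], combined with the rule for tree language inclusion used in [6]. Measuring long distances by nested counters goes back to [11, 12]. The closest lower bounds concern other problems: universal projection of a nondeterministic automaton has a doubly exponential cost [4], exact rewriting of regular expressions is 2EXPSPACE-complete [1], and control in reactive environments is 3EXPTIME-complete for CTL\* specifications [7]. Our main step is to obtain such quantifier alternations from the synchronous product of explicitly given automata, with all events observed.

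Section 2 fixes the definitions, and Section 3 gives the synthesis method and the upper bounds. Section 4 prepares two hard properties of finite automata, which Section 5 reduces to control problems. Section 6 compares the resulting problems, and Section 7 concludes.

## 2 Preliminaries

An automaton $P=(Q,\Sigma,\to,Q_0)$ has a finite event set $\Sigma$ and a nonempty set $Q_0$ of initial states. The uncontrollable events $\Sigma_{uc}$ and the required events $\Sigma_r$ are subsets of $\Sigma$. We write $I(q)$ for the set of events enabled at $q$, and put $I_r(q)=I(q)\cap\Sigma_r$. A state *refuses* the events that it does not enable. The set of $\sigma$-successors of states in $U$ is $\mathrm{post}_\sigma(U)$. A run of an automaton starts at an initial state.

**Convention.** A plant $G$, a specification $R$ and a supervisor $S$ have state sets $X,Z,Y$ and initial state sets $X_0,Z_0,Y_0$. Plants and specifications are finite, while supervisors may be infinite. Hardness refers to polynomial-time many-one reductions.

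The supervised system $S\|G$ has states $Y\times X$ and initial states $Y_0\times X_0$, with $(y,x)\xrightarrow{\sigma}(y',x')$ iff $y\xrightarrow{\sigma}y'$ and $x\xrightarrow{\sigma}x'$. The supervisor is *admissible* if $I(x)\cap\Sigma_{uc}\subseteq I(y)$ for every reachable $(y,x)$.

A *simulation* from $P$ to $P'$ relates each initial state of $P$ to an initial state of $P'$, and whenever it relates $p$ to $q$, each transition of $p$ is matched by an equally labeled transition of $q$ with related targets. It is a *cc-simulation* if each required transition of $q$ is also matched in this way by $p$. We write $P\sqsubseteq P'$ and $P\sqsubseteq_{cc}P'$ when such relations exist.

**Definition 1.** Let $P$ and $P'$ be automata.

(1) $P\sqsubseteq_{ft}P'$ if for every run $p_0\sigma_1p_1\cdots\sigma_kp_k$ of $P$ there is a run $q_0\sigma_1q_1\cdots\sigma_kq_k$ of $P'$ with $I_r(q_i)\subseteq I_r(p_i)$ for all $i$.

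(2) $P\sqsubseteq_{rt}P'$ is defined in the same way, with $I_r(q_i)=I_r(p_i)$.

(3) A *resolution* from a state $q$ is a map $f:K\to Q$, where $K\subseteq\Sigma^*$ is nonempty and prefix-closed, such that $f(\varepsilon)=q$, $f(s)\xrightarrow{\sigma}f(s\sigma)$ whenever $s\sigma\in K$, and

$$I_r(f(s))=\{\sigma\in\Sigma_r:s\sigma\in K\}\quad\text{for all }s\in K.$$

Then $K$ is a *world* of $q$. The worlds of $P$ are those of its initial states. We write $P\sqsubseteq_{pw}P'$ if every world of $P$ is a world of $P'$.

For $\Sigma_r=\Sigma$, these are the usual failure trace, ready trace and possible worlds preorders [3]. The two automata in Section 1 have the same worlds.

**Lemma 1.** (1) $P\sqsubseteq_{cc}P'\Rightarrow P\sqsubseteq_{pw}P'\Rightarrow P\sqsubseteq_{rt}P'\Rightarrow P\sqsubseteq_{ft}P'$.

(2) $P\sqsubseteq_{pw}P'$ remains true when $\Sigma_r$ is replaced by a subset.

*Proof.* States related by a cc-simulation enable the same required events. Hence a resolution can be transferred along it, level by level, which gives the first implication. The last implication is immediate.

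Any map on a prefix-closed set that respects transitions extends to a resolution, by repeatedly adding a successor for each missing required event. Apply this to a run of $P$, or to a resolution for the smaller required set. Take a resolution of $P'$ with the resulting world, and restrict it to the original domain. This proves the second implication and (2). □

We call a relation $\preceq$ *intermediate* if $P\sqsubseteq_{pw}P'\Rightarrow P\preceq P'\Rightarrow P\sqsubseteq_{ft}P'$.

**Problem Formulation.** The *$\preceq$-control problem* asks, given $G$ and $R$, whether some admissible $S$ satisfies $S\|G\preceq R$. The *$\preceq$-range problem* has a further specification $R'$ and asks for $R'\preceq S\|G\preceq R$. The *$\preceq$-target problem* is the case $R'=R$.

## 3 Synthesis of Maximally Permissive Supervisors

Fix $*\in\{ft,rt,pw\}$. We first describe $\sqsubseteq_*$ by a local condition, in which a state is compared with a set of specification states.

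For $U\subseteq Z$ and $B\subseteq\Sigma$, let $U[B]$ consist of those $z\in U$ with $I_r(z)\subseteq B$ if $*=ft$, and with $I_r(z)=B\cap\Sigma_r$ otherwise.

**Definition 2.** Let $\mathcal U=(\mathcal U_\sigma)_{\sigma\in B}$ be a family of subsets of $\wp(Z)$. The predicate $\mathit{step}(U,B,\mathcal U)$ holds if $U[B]\ne\emptyset$ and:

- for $*\in\{ft,rt\}$, $\mathrm{post}_\sigma(U[B])\in\mathcal U_\sigma$ for every $\sigma\in B$;
- for $*=pw$, for every map $h:U[B]\to B$ there is $\sigma\in B$ with $\mathrm{post}_\sigma(h^{-1}(\sigma))\in\mathcal U_\sigma$.

A relation $\Phi\subseteq Q\times\wp(Z)$ is a *set simulation* from $P$ to $R$ if each $(p,U)\in\Phi$ satisfies $\mathit{step}(U,I(p),\mathcal U)$, where

$$\mathcal U_\sigma=\{U':(p',U')\in\Phi\text{ whenever }p\xrightarrow{\sigma}p'\}.$$

Note that *step* is monotone in $\mathcal U$.

**Lemma 2.** For finite $R$, $P\sqsubseteq_*R$ iff some set simulation contains $Q_0\times\{Z_0\}$.

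*Proof.* ($\Rightarrow$) Let $\Phi$ consist of the pairs $(p,U)$ such that every run from $p$ is matched from a state of $U$ as in Definition 1. For $*=pw$, require instead that every world of $p$ is a world of a state of $U$. Let $(p,U)\in\Phi$ and $B=I(p)$. The empty run, or any world of $p$, shows that $U[B]\neq\emptyset$.

For $ft$ and $rt$, let $p\xrightarrow{\sigma}p'$. Prefixing the runs from $p'$ with this transition shows that $(p',\mathrm{post}_\sigma(U[B]))\in\Phi$.

For $pw$, suppose that $h$ violates the condition. Then for each $\sigma\in B$, some $\sigma$-successor of $p$ has a world $K_\sigma$ that belongs to no state of $\mathrm{post}_\sigma(h^{-1}(\sigma))$. The set $\{\varepsilon\}\cup\bigcup_{\sigma\in B}\sigma K_\sigma$ is a world of $p$, and hence of some $z\in U[B]$. So $K_{h(z)}$ is a world of an $h(z)$-successor of $z$, a contradiction.

($\Leftarrow$) For $ft$ and $rt$, we show by induction on the length that every run from $p$ is matched from $U$ whenever $(p,U)\in\Phi$. The empty run is matched from any state of $U[I(p)]$. If the run begins with $p\xrightarrow{\sigma}p'$, its remainder is matched from a $\sigma$-successor of a state of $U[I(p)]$, and we prepend that state.

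For $pw$, say that $z$ *$k$-admits* $K$ if some map on the words of $K$ of length at most $k$ starts at $z$, respects transitions, and satisfies the displayed equation of Definition 1 at all these words. We claim that if $(p,U)\in\Phi$ and $K$ is a world of $p$, then some $z\in U$ $k$-admits $K$.

Put $B=I(p)$. For $k=0$, take any $z\in U[B]$. For the inductive step, we may assume $B\subseteq K$, by adding subtrees for the missing non-required events at the root. Let $K_\sigma=\{s:\sigma s\in K\}$. If no state of $U[B]$ $(k+1)$-admits $K$, then each $z\in U[B]$ has an event $h(z)\in B$ such that no $h(z)$-successor of $z$ $k$-admits $K_{h(z)}$. Take the event $\sigma$ that Definition 2 provides for $h$. By induction, some state of $\mathrm{post}_\sigma(h^{-1}(\sigma))$ $k$-admits $K_\sigma$, a contradiction.

Since $R$ is finite, the claim and König's lemma give a resolution from a state of $U$ with world $K$. □

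The supervisor is now built from sets of pairs $(x,U)$, where [15] uses sets of pairs $(x,z)$.

**Definition 3.** Consider tuples $e=(W,A,(W_\sigma)_{\sigma\in A})$ with $\Sigma_{uc}\subseteq A\subseteq\Sigma$ and $W,W_\sigma\subseteq X\times\wp(Z)$. A tuple is *consistent* if each $(x,U)\in W$ satisfies $\mathit{step}(U,A\cap I(x),\mathcal U)$, where

$$\mathcal U_\sigma=\{U':(x',U')\in W_\sigma\text{ whenever }x\xrightarrow{\sigma}x'\}.$$

It is *initial* if $X_0\times\{Z_0\}\subseteq W$. Put $e\xrightarrow{\sigma}e'$ if $\sigma\in A$ and $W_\sigma$ is contained in the first component of $e'$.

Let $E$ be the greatest set of consistent tuples in which every tuple has a $\sigma$-successor for each $\sigma\in A$. If $E$ contains an initial tuple, let $S^\uparrow$ be the resulting automaton on $E$.

**Theorem 1.** The $\sqsubseteq_*$-control problem is solvable iff $E$ contains an initial tuple. In that case $S^\uparrow$ is a solution with $2^{O(|\Sigma||X|2^{|Z|})}$ states, and every solution $S$ satisfies

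$$S\|G\sqsubseteq S^\uparrow\|G\qquad\text{and}\qquad S\|G\sqsubseteq_{pw}S^\uparrow\|G.$$

*Proof.* The size bound follows by counting tuples. Suppose that $E$ contains an initial tuple. Each $e\in E$ enables exactly its set $A$, so $S^\uparrow$ is admissible. By consistency and monotonicity, the pairs $((e,x),U)$ with $(x,U)$ in the first component of $e$ form a set simulation. Thus $S^\uparrow$ is a solution by Lemma 2.

Conversely, let $S$ be a solution. Add a self-loop wherever a state of $S$ refuses an uncontrollable event. By admissibility, this does not change the reachable part of $S\|G$. Take $\Phi$ from Lemma 2, and put

$$\theta_y=\{(x,U):((y,x),U)\in\Phi\},\qquad e_y=\Big(\theta_y,\ I(y),\ \big(\textstyle\bigcap_{y\xrightarrow{\sigma}y'}\theta_{y'}\big)_{\sigma\in I(y)}\Big).$$

Consistency of $e_y$ is exactly the set simulation condition at the states $(y,x)$. Moreover, $y\xrightarrow{\sigma}y'$ implies $e_y\xrightarrow{\sigma}e_{y'}$. Hence every $e_y$ lies in $E$, and $e_y$ is initial when $y$ is.

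The map $(y,x)\mapsto(e_y,x)$ preserves initial states, transitions and the set of enabled events. It is therefore a simulation that carries resolutions to resolutions. □

**Corollary 1.** The $\sqsubseteq_*$-control problem is in 2EXPTIME. The $\sqsubseteq_*$-range problem is in 2EXPSPACE for $*\in\{ft,rt\}$ and in 3EXPTIME for $*=pw$. Every solvable instance has a finite solution.

*Proof.* Repeated deletion computes $E$ in doubly exponential time. By Theorem 1 and Lemma 1, the range problem is solvable iff $S^\uparrow$ exists and $R'\sqsubseteq_*S^\uparrow\|G$.

For $ft$ and $rt$, a violation is found by guessing a run of $R'$ while storing the last states of all matching runs. By Savitch's theorem, this takes deterministic space polynomial in the sizes of the two automata. For $pw$, repeated deletion computes the greatest set simulation in time exponential in these sizes. □

## 4 Two Hard Properties of Finite Automata

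An automaton *reads* a finite or infinite word if it has a run on it. Positions are numbered from $0$, and a tuple of words is regarded as a word of tuples. For a binary relation $V$ on letters, a word $a$ is *$(V,m)$-correct* if $(a_i,a_{i+m})\in V$ whenever both positions exist.

For an alphabet $\Theta$, put $\Gamma_\Theta=\{\#_0,\#_1,\#_2\}\cup\Theta^2$. The letters $\#_i$ are *separators*, and a word over $\Theta^2$ has an upper and a lower track. A *tableau of width $m$* is an infinite word

$$\#_0w_0\#_1w_1\#_2w_2\#_2w_3\cdots$$

whose *blocks* $w_k$ lie in $(\Theta^2)^{m-1}$, and in which the lower track of $w_k$ equals the upper track of $w_{k+1}$. Let $V_\Theta$ consist of $(\#_0,\#_1)$, $(\#_1,\#_2)$, $(\#_2,\#_2)$ and all pairs $((\xi,\xi'),(\xi',\xi''))$. Every tableau of width $m$ is $(V_\Theta,m)$-correct.

**Observation 1.** Let $a$ be a $(V_\Theta,m)$-correct word of length greater than $m$ that begins with $\#_0$ and whose separators occur in the order $\#_0\#_1\#_2\#_2\cdots$. Then $a$ is a prefix of a tableau of width $m$.

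*Proof.* We have $a_m=\#_1$, so position $m$ carries the second separator. Correctness then determines the positions of all further separators and links the tracks of consecutive blocks. □

Put

$$\Delta=\Gamma_{\{0,1\}}\cup\{\square\},\qquad H=V_{\{0,1\}}\cup(\{\square\}\times\Delta),\qquad \ell(m)=m2^{m-1}.$$

For $m\ge2$, the *counter* $\kappa_m$ is the tableau of width $m$ whose block $w_k$ has upper track $k\bmod 2^{m-1}$, least significant bit first.

A fixed deterministic automaton $C$ over $\Delta$ checks the following letter by letter, and blocks when a check fails:

- the first letter other than $\square$ is $\#_0$, and no $\square$ follows it;
- the separators occur in the above order;
- the first block has upper track zero;
- in each block, the lower track is the upper track plus one, with the final carry discarded.

We say that $C$ *starts* at the position of $\#_0$. It *rings* at the first separator that follows a block whose upper track consists of ones. Observation 1 gives the next fact.

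**Observation 2.** The word $\square^i\kappa_m$ is $(H,m)$-correct and is read by $C$, which starts at $i$ and rings at $i+\ell(m)$. Conversely, if $C$ reads an $(H,m)$-correct word, starts at $i$, and position $i+m$ exists, then the word is a prefix of $\square^i\kappa_m$.

With a universally quantified counter, a small automaton can compare exponentially distant positions.

**Lemma 3.** Fix an alphabet $\Omega$ and $V\subseteq\Omega^2$. For $n\geq2$, one can construct in time polynomial in $n$ an automaton $N_{V,n}$ with $O(n)$ states such that, for all $a\in\Omega^\omega$,

$$a\text{ is }(V,\ell(n))\text{-correct}\iff N_{V,n}\text{ reads }(a,c)\text{ for all }c\in\Delta^\omega .$$

*Proof.* The automaton has a sink that reads everything. In its main mode it runs $C$ on $c$, and enters the sink if $C$ blocks. When $C$ starts, at position $i$, it stores $a_i$ and counts the next $n$ positions. If $C$ rings at $j$, it blocks if $j\ge i+n$ and $(a_i,a_j)\notin V$, and enters the sink otherwise.

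At any position $k$ it may instead leave the main mode, store $c_k$ and wait until position $k+n$. There it enters the sink if $(c_k,c_{k+n})\notin H$, and blocks otherwise.

If $(a_i,a_{i+\ell(n)})\notin V$, then every run blocks for $c=\square^i\kappa_n$. Conversely, let $a$ be correct, and suppose that the main mode blocks at $j$. Then $j\ge i+n$ and $j\neq i+\ell(n)$. By Observation 2, $c_0\cdots c_j$ is not $(H,n)$-correct. Leaving the main mode at the first position of an offending pair leads to the sink. □

Let $\Gamma$ be an alphabet, let the set $D$ of *directions* be $\{1\}$ or $\{1,2\}$, and put $\Lambda=\Gamma\times D\times\Delta$. A *tree* is a map $\tau:D^*\to\Gamma$. Its *branches* are the infinite words

$$(\tau(\varepsilon),d_0)\,(\tau(d_0),d_1)\,(\tau(d_0d_1),d_2)\cdots.$$

**Definition 4.** For a finite automaton $N$ over $\Lambda$, $\mathrm{Safe}(N)$ means that there is a tree such that $N$ reads $(w,c)$ for all its branches $w$ and all $c\in\Delta^\omega$.

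For a finite automaton $N$ over $\Lambda\times\Delta$, $\mathrm{Cover}(N)$ means that for every tree there are a branch $w$ and a word $b\in\Delta^\omega$ such that $N$ reads $(w,b,c)$ for all $c\in\Delta^\omega$.

To prove these properties hard, fix a one-tape Turing machine $\mathcal T$ all of whose computations halt. Either it is alternating with two successors per step, and $D=\{1,2\}$, or it is deterministic, and $D=\{1\}$. The *$d$-successor* of a universal configuration is its $d$-th successor, and that of a halting configuration is the configuration itself. For other configurations, every successor is a $d$-successor.

Write configurations as words over an alphabet $\Theta$, with the state attached to the scanned cell and with empty cells as padding. Put $\Gamma=\Gamma_\Theta$ and $V=V_\Theta$.

For an input $v$, a deterministic automaton $F_v$ over $\Gamma\times D$ checks that the word begins with $\#_0$ and that the separators are in order. At each later separator, it checks two conditions on the block just completed:

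- the upper track is a non-rejecting configuration, and is the initial configuration for $v$ if the block is the first;
- the lower track is a $d$-successor of the upper track, where $d$ is the direction paired with the separator that opened the block.

The tracks are read in parallel and differ only next to the head, so $O(|v|+1)$ states suffice. We say that $F_v$ *rings* at the first separator that it reads after a block with an accepting upper track. A word is *$L$-valid* if $F_v$ reads it and its $\Gamma$-component is $(V,L)$-correct.

**Lemma 4.** Suppose that $\mathcal T$ uses fewer than $L$ cells on input $v$.

(1) If $\mathcal T$ accepts $v$, there is a tree each of whose branches is $L$-valid and makes $F_v$ ring.

(2) If $\mathcal T$ rejects $v$, every tree has a branch such that $F_v$ rings on no $L$-valid prefix of length greater than $L$. This branch is not $L$-valid.

*Proof.* (1) Along each branch, write the tableau of the computation whose existential choices follow an accepting strategy, and whose universal choice in block $k$ is the direction taken at depth $kL$. Each letter depends only on earlier directions, so this defines a tree. Every such computation accepts.

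(2) Call a reachable configuration *losing* if $\mathcal T$ does not accept from it. Each losing configuration has a direction $d$ such that all its $d$-successors are losing. Walk down the tree. At depth $0$, take such a direction for the initial configuration. At depth $kL$ with $k>0$, take one for the lower track of the preceding $L-1$ letters, provided this is a losing configuration. In all other cases take any direction.

By Observation 1, an $L$-valid prefix of length greater than $L$ is a prefix of a tableau of width $L$. By induction, all its blocks that are followed by a separator have losing upper tracks, so $F_v$ does not ring. Finally, an infinite $L$-valid word describes a computation that halts without rejecting, and thus makes $F_v$ ring. □

**Proposition 1.** For suitable fixed $\Gamma$:

(1) Safe is 2EXPTIME-hard with $|D|=2$;

(2) Cover is 2EXPSPACE-hard with $|D|=1$, and 3EXPTIME-hard with $|D|=2$.

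*Proof.* By [2], 2EXPTIME equals alternating exponential space, and 3EXPTIME equals alternating doubly exponential space. In each case let $\mathcal T$ decide a complete language for the class concerned. It uses space $2^{p(|v|)}$ in (1) and $2^{2^{p(|v|)}}$ in (2), for a polynomial $p$. Put $n=p(|v|)+2$.

(1) Let $L=\ell(n)$, and let $N$ be the product of $F_v$ and $N_{V,n}$, each run on the relevant components. By Lemma 3, $N$ reads $(w,c)$ for all $c$ iff $w$ is $L$-valid. By Lemma 4, $\mathrm{Safe}(N)$ holds iff $\mathcal T$ accepts $v$.

(2) Let $m=\ell(n)$ and $L=\ell(m)$. The automaton $N$ is a product of three factors. The first is $C$, run on $b$, and the second is $N_{H,n}$, run on $(b,c)$. By Lemma 3 and Observation 2, both read their input for all $c$ iff $b=\square^\omega$ or $b=\square^i\kappa_m$ for some $i$.

The third factor is a deterministic monitor. Write $a$ for the $\Gamma$-component of $w$. The monitor runs $F_v$ on $w$ and $C$ on $b$, and stores $a_i$ when $C$ starts at $i$. At position $j$ it applies the first applicable rule, if there is one:

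- (i) if $F_v$ blocks, enter a sink that reads everything;
- (ii) if $F_v$ rings and $b_j=\square$, block;
- (iii) if $C$ rings, enter the sink if $(a_i,a_j)\notin V$, and block otherwise.

For $b=\square^i\kappa_m$, the automaton $C$ rings at $i+L$.

Suppose that $\mathcal T$ accepts, and let $w$ be any branch of the tree in Lemma 4(1). Rule (i) never applies. For $b=\square^\omega$ the monitor blocks by (ii), and for $b=\square^i\kappa_m$ it blocks by (ii) or (iii). So $\mathrm{Cover}(N)$ fails.

Suppose that $\mathcal T$ rejects. Given a tree, take the branch $w$ in Lemma 4(2). If $F_v$ never rings on $w$, take $b=\square^\omega$. If it rings at $j$, then the prefix of $w$ ending at position $j+L$ is not $L$-valid. So either $(a_i,a_{i+L})\notin V$ for some $i\le j$, and we take $b=\square^i\kappa_m$, or $F_v$ blocks by position $j+L$, and we take $b=\square^j\kappa_m$. In both cases (ii) does not apply, and the monitor enters its sink. So $\mathrm{Cover}(N)$ holds.

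Both classes are closed under complement, which completes the proof. □

## 5 Lower Bounds for Control with Required Events

The lower bounds will be proved in two settings:

- **(S1)** a suitable fixed alphabet, all of whose events are required and controllable;
- **(S2)** $\Sigma=\{u,r\}$, with $\Sigma_{uc}=\{u\}$ and $\Sigma_r=\{r\}$.

We begin with (S1), where every supervisor is admissible. The alphabet is divided into a set $\Pi$ of *probes* and a set $M$ of *moves*. In our plants and specifications, every probe transition leads to a state $\bot$ that enables nothing.

To prepare for (S2), we use a weak consequence of $\sqsubseteq_{ft}$. Write $P\sqsubseteq_wP'$ if for every run $p_0\cdots p_k$ of $P$ by moves there is a run $q_0\cdots q_k$ of $P'$ by the same moves such that

$$I(q_i)\cap\Pi\subseteq I(p_i)\text{ for all }i,\qquad I(q_k)\subseteq I(p_k).$$

If $P'$ is finite, König's lemma then gives every infinite run of $P$ by moves a *companion*. This is a run of $P'$ by the same moves that refuses, at each position, every probe refused by the given run.

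**Lemma 5.** There is a plant $G$, depending only on $\Gamma$ and $D$, with the following property. From an automaton $N$ over $\Lambda$, one can construct in polynomial time a specification $R$, with linearly many states, such that:

(1) if $\mathrm{Safe}(N)$ holds, then $S\|G\sqsubseteq_{pw}R$ for some $S$;

(2) if $S\|G\sqsubseteq_wR$, then $\mathrm{Safe}(N)$ is witnessed by a tree with at most $|Y|$ distinct subtrees.

*Proof.* Let $M=\Gamma\times D$ and $\Pi=\Delta\cup\{o\}$. Besides $\bot$, the plant has a state *off* and the initial states $(c,d)\in\Delta\times D$.

- The state $(c,d)$ enables the probe $c$ and all moves. A move with direction $d$ leads to every state of $\Delta\times D$. Any other move leads to *off*.
- The state *off* enables the probe $o$ and has a self-loop for every move.

Besides $\bot$, the specification has states $(q,a,c)$ and $(\mathit{off},a)$, where $q$ is a state of $N$, $a\in\Gamma$ and $c\in\Delta$. Its initial states are the triples with $q$ initial.

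- The state $(q,a,c)$ enables the probe $c$ and the moves $(a,d)$, $d\in D$. The move $(a,d)$ leads to every $(\mathit{off},a')$, and to every $(q',a',c')$ with $q\xrightarrow{(a,d,c)}q'$.
- The state $(\mathit{off},a)$ enables the probe $o$ and the moves $(a,d)$, $d\in D$, which lead to every $(\mathit{off},a')$.

(1) Let $\tau$ witness $\mathrm{Safe}(N)$. The supervisor has states $D^*$, initial state $\varepsilon$, self-loops for all probes, and transitions $s\xrightarrow{(\tau(s),d)}sd$. In a resolution of $S\|G$, the words of moves correspond to the nodes of $\tau$. The plant is in states $(c_i,d_i)$ along exactly one branch $w=(a_0,d_0)(a_1,d_1)\cdots$, and in *off* at all other nodes.

Take a run $q_0q_1\cdots$ of $N$ on $(w,c)$. Assign $(q_i,a_i,c_i)$ to the $i$-th node of this branch, $(\mathit{off},\tau(s))$ to every other node $s$, and $\bot$ to the words ending in a probe. This is a resolution of $R$ with the same world.

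(2) Let $y$ be reachable in $S$ by moves. The plant can follow these moves, and the matching run of $R$ ends in a state other than $\bot$. By the condition on last states, there is a letter $a(y)$ such that $y$ enables $(a(y),d)$ for all $d\in D$. Fix a corresponding successor $y\cdot d$. For an initial state $y_0$, put $\tau(s)=a(y_0\cdot s)$. This tree has at most $|Y|$ distinct subtrees.

Given a branch $w=(a_0,d_0)(a_1,d_1)\cdots$ and $c\in\Delta^\omega$, combine the chosen supervisor run with the plant run through the states $(c_i,d_i)$. The $i$-th state of its companion enables no probe other than $c_i$, and takes the move $(a_i,d_i)$. It therefore has the form $(q_i,a_i,c_i)$, and $q_0q_1\cdots$ is a run of $N$ on $(w,c)$. □

The target problem admits a further alternation. When $S\|G$ refuses a probe, the specification cannot tell which component refused it. One part of the plant will use this to make the supervisor choose $b$ without revealing it. Another part reveals $b$ and tests it against every $c$. The remaining parts turn these two inclusions into a single equivalence.

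A *frame* $\mathsf F$ is an automaton over $D$ in which every state $q$ enables all directions and has a label $\mathrm{ref}(q)\subseteq\Pi$. A map $\pi:D^*\to\wp(\Pi)$ is a *pattern* of $\mathsf F$ if there is a map $f$ from $D^*$ to its states such that $f(\varepsilon)$ is initial, $f(s)\xrightarrow{d}f(sd)$, and $\pi(s)\subseteq\mathrm{ref}(f(s))$, for all $s$ and $d$. We use the following notation:

- $\mathrm{Pat}(\mathsf F)$ is the set of patterns of $\mathsf F$;
- $\mathsf F\sqcup\mathsf F'$ is the set of pointwise unions of a pattern of $\mathsf F$ and a pattern of $\mathsf F'$;
- $\mathsf F+\mathsf F'$ is the disjoint union;
- $B.\mathsf F$ has a single new initial state, labeled $B$, from which every direction leads to every initial state of $\mathsf F$;
- $\mathsf{All}$ and $\mathsf{None}$ are the one-state frames labeled $\Pi$ and $\emptyset$.

Take $M=D$. The automaton $[\mathsf F]$ has the states $\bot$ and $(q,B)$ with $B\subseteq\mathrm{ref}(q)$. The state $(q,B)$ *lies over* $q$, and is initial if $q$ is. It enables the probes outside $B$, and has a $d$-transition to every $(q',B')$ with $q\xrightarrow{d}q'$. The worlds of $[\mathsf F]$ are the sets

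$$K_\pi=D^*\cup\{sp:s\in D^*,\ p\in\Pi\setminus\pi(s)\},\qquad \pi\in\mathrm{Pat}(\mathsf F).$$

A product refuses a probe iff one of its factors does. Hence the worlds of $[\mathsf F]\,\|\,[\mathsf F']$ are the sets $K_\pi$ with $\pi\in\mathsf F\sqcup\mathsf F'$.

**Lemma 6.** From an automaton $N$ over $\Lambda\times\Delta$, one can construct $G$ and $R$ in polynomial time such that:

(1) if $\mathrm{Cover}(N)$ holds, then $S\|G$ and $R$ have the same worlds for some $S$;

(2) if $R\sqsubseteq_{pw}S\|G\sqsubseteq_wR$, then $\mathrm{Cover}(N)$ holds;

(3) if $|D|=1$, $S$ is finite and $R\sqsubseteq_wS\|G\sqsubseteq_wR$, then $\mathrm{Cover}(N)$ holds.

*Proof.* Let $\Pi$ be the disjoint union of $\{\alpha,\beta,\gamma\}$, $\Gamma$, $\Lambda$ and $\Delta$. In the following three frames, all states are initial and all transitions are present.

| Frame | States | Label |
|---|---|---|
| $\mathsf G_1$ | $\lambda=(a,d,b)\in\Lambda$ | $\{a\}\cup(\Lambda\setminus\{\lambda\})$ |
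| $\mathsf R_1$ | $a\in\Gamma$ | $\{a\}\cup\Lambda$ |
| $\mathsf G_2$ | $c\in\Delta$ | $\{c\}$ |

The frame $\mathsf R_2$ consists of copies of $\mathsf{All}$ and $\mathsf{None}$ and of the triples $(q,\lambda,c)$, labeled $\{\lambda,c\}$, where $q$ is a state of $N$. Its initial states are the triples with $q$ initial. From $(q,\lambda,c)$, the direction named in $\lambda$ leads to $\mathsf{None}$ and to every $(q',\lambda',c')$ with $q\xrightarrow{(\lambda,c)}q'$. The other direction, if there is one, leads to $\mathsf{All}$.

Writing $\beta\gamma$ for $\{\beta,\gamma\}$, and so on, put

$$\begin{aligned}
G&=[\,\alpha.\mathsf G_1+\beta\gamma.\mathsf G_2+\beta.\mathsf R_2+\emptyset.\mathsf{All}\,],\\
R&=[\,\alpha.\mathsf R_1+\beta\gamma.\mathsf R_2+\alpha\beta.\mathsf G_1+\alpha\gamma.\mathsf G_1+\beta.\mathsf{All}+\gamma.\mathsf{All}\,].
\end{aligned}$$

(1) For each tree $\tau$, choose $w$ and $b$ as in Definition 4. Choose letters $\lambda_s\in\Lambda$, for $s\in D^*$, that have first component $\tau(s)$ and spell $(w,b)$ along the branch $w$. These define a frame with states $D^*$, initial state $\varepsilon$, transitions $s\xrightarrow{d}sd$ and labels $\{\lambda_s\}$. Let $\mathsf S_1$ be the disjoint union of these frames over all $\tau$. We claim that

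$$\mathsf S_1\sqcup\mathsf G_1=\mathrm{Pat}(\mathsf R_1),\qquad \mathrm{Pat}(\mathsf G_2)\subseteq\mathsf S_1\sqcup\mathsf G_2\subseteq\mathrm{Pat}(\mathsf R_2).$$

For the equation, the union of a label of $\mathsf S_1$ and a label of $\mathsf G_1$ is contained in a label of $\mathsf R_1$. Conversely, $\{\tau(s)\}\cup\Lambda$ is the union of $\{\lambda_s\}$ and the label of the state $\lambda_s$ of $\mathsf G_1$. Smaller patterns are obtained by shrinking both parts.

The first inclusion holds because the everywhere empty map is a pattern of $\mathsf S_1$. For the second, consider a pattern bounded by $s\mapsto\{\lambda_s,c_s\}$. Along the nodes $s_i$ of the chosen branch, $N$ has a run $q_0q_1\cdots$ on the letters $(\lambda_{s_i},c_{s_i})$. Map $s_i$ to $(q_i,\lambda_{s_i},c_{s_i})$ and all other nodes to $\mathsf{All}$. This proves the claim.

Now put $S=[\,\emptyset.\mathsf S_1+\beta.\mathsf{None}+\gamma.\mathsf{None}\,]$. By the claim, the set "row $\sqcup$ column" compares as follows with the patterns of the summands of $R$.

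| | $\alpha.\mathsf G_1$ | $\beta\gamma.\mathsf G_2$ | $\beta.\mathsf R_2$ | $\emptyset.\mathsf{All}$ |
|---|---|---|---|---|
| $\emptyset.\mathsf S_1$ | $=\alpha.\mathsf R_1$ | $\subseteq\beta\gamma.\mathsf R_2$ | $\subseteq\beta.\mathsf{All}$ | $\subseteq\beta.\mathsf{All}$ |
| $\beta.\mathsf{None}$ | $=\alpha\beta.\mathsf G_1$ | $\subseteq\beta\gamma.\mathsf R_2$ | $\subseteq\beta.\mathsf{All}$ | $=\beta.\mathsf{All}$ |
| $\gamma.\mathsf{None}$ | $=\alpha\gamma.\mathsf G_1$ | $\subseteq\beta\gamma.\mathsf R_2$ | $=\beta\gamma.\mathsf R_2$ | $=\gamma.\mathsf{All}$ |

Each of the six summands occurs with equality. Thus $S\|G$ and $R$ have the same worlds.

(2) and (3). Let $\tau$ be a tree. Define a pattern of $\alpha.\mathsf R_1$ by $\pi(\varepsilon)=\{\alpha\}$ and $\pi(ds)=\{\tau(s)\}\cup\Lambda$. There are states $(y_s,x_s)$ of $S\|G$, for $s\in D^*$, such that $(y_\varepsilon,x_\varepsilon)$ is initial, $(y_s,x_s)\xrightarrow{d}(y_{sd},x_{sd})$, and $(y_s,x_s)$ refuses all of $\pi(s)$. In (2), they come from a resolution with world $K_\pi$. In (3), they form a companion of the run of $R$ that refuses $\pi$.

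The state $y_\varepsilon$ enables $\alpha$. Otherwise, pairing it with the initial plant state that refuses $\beta$ and $\gamma$ would give an initial state refusing $\alpha$, $\beta$ and $\gamma$, and $R$ has no such initial state. So $x_\varepsilon$ refuses $\alpha$, and belongs to the summand $\alpha.\mathsf G_1$.

Each $x_{1s}$ therefore lies over a state $\lambda_s$ of $\mathsf G_1$, and enables the probe $\lambda_s$. Since $\lambda_s\in\pi(1s)$, the state $y_{1s}$ refuses $\lambda_s$. Define

$$s_0=\varepsilon,\qquad (a_i,d_i,b_i)=\lambda_{s_i},\qquad s_{i+1}=s_id_i .$$

Let $c\in\Delta^\omega$. Combine the supervisor run $y_\varepsilon,y_{1s_0},y_{1s_1},\ldots$ with the plant run in $\beta\gamma.\mathsf G_2$ that refuses $\{\beta,\gamma\},\{c_0\},\{c_1\},\ldots$. Its companion starts in $\beta\gamma.\mathsf R_2$, since no other summand initially refuses both $\beta$ and $\gamma$. Its later states refuse the sets $\{\lambda_{s_i},c_i\}$.

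By induction, these states lie over triples $(q_i,\lambda_{s_i},c_i)$. Indeed, the initial states of $\mathsf R_2$ are triples, the direction $d_i$ leads from such a triple to a triple or to $\mathsf{None}$, and $\mathsf{None}$ refuses no probe. Hence $N$ reads the word with letters $(a_i,d_i,b_i,c_i)$.

Finally, these states refuse no probe in $\Gamma$, so neither does $y_{1s_i}$. The probe $\tau(s_i)$ is therefore refused by $x_{1s_i}$, which forces $a_i=\tau(s_i)$. Thus $(a_0,d_0)(a_1,d_1)\cdots$ is a branch of $\tau$. Neither this branch nor $b$ depends on $c$, so $\mathrm{Cover}(N)$ holds. □

It remains to pass from (S1) to (S2). List the events of (S1) as $\sigma_1,\ldots,\sigma_t$, with the probes first. For an automaton $P$, let $\widehat P$ have states $Q\times\{1,\ldots,t\}$, initial states $Q_0\times\{1\}$, and transitions

$$(q,i)\xrightarrow{u}(q,i+1)\ \text{ for }i<t,\qquad (q,i)\xrightarrow{r}(q',1)\ \text{ whenever }q\xrightarrow{\sigma_i}q'.$$

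**Lemma 7.** (1) $P\sqsubseteq_{pw}P'$ iff $\widehat P\sqsubseteq_{pw}\widehat{P'}$.

(2) $\widehat P\sqsubseteq_{ft}\widehat{P'}$ implies $P\sqsubseteq_wP'$.

(3) $\widehat S$ is admissible for $\widehat G$, and $\widehat S\|\widehat G$ has the same worlds as $\widehat{S\|G}$.

(4) For every admissible supervisor $S'$ for $\widehat G$, with state set $Y'$, there is $S$ with at most $|Y'|^t$ states such that $S'\|\widehat G$ has the same worlds as $\widehat{S\|G}$.

*Proof.* (1) Let $\eta$ be the morphism $\sigma_i\mapsto u^{i-1}r$, and put $\widehat K=\{\eta(s)u^j:s\in K,\ 0\le j<t\}$. Resolutions $f$ with world $K$ correspond to resolutions $\eta(s)u^j\mapsto(f(s),j+1)$ with world $\widehat K$. So $K$ is a world of $P$ iff $\widehat K$ is a world of $\widehat P$, which gives ($\Leftarrow$). If $u$ is also declared required, every world of $\widehat P$ has this form. Together with Lemma 1(2), this gives ($\Rightarrow$).

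(2) A run $p_0\cdots p_k$ on a word $s$ of moves gives a run of $\widehat P$ on $\eta(s)u^{t-1}$. It visits $(p_j,i)$ for every $j$ and every probe $\sigma_i$, because probes precede moves in the list. It also visits $(p_k,i)$ for every $i$. The matching run of $\widehat{P'}$ has the same second components, and so yields the run required by $\sqsubseteq_w$.

(3) In each reachable state of $\widehat S\|\widehat G$, the two second components agree. This gives admissibility and an isomorphism between the reachable parts.

(4) As in Theorem 1, we may assume that $S'$ enables $u$ everywhere. The states of $S$ are the sequences $\vec y=(y_1,\ldots,y_t)$ linked by $u$-transitions of $S'$. A sequence is initial if $y_1$ is, and $\vec y\xrightarrow{\sigma_i}\vec y\,'$ iff $y_i\xrightarrow{r}y'_1$.

Every state of $S'$ begins some sequence. Hence replacing $(\vec y,i)$ by $y_i$ preserves whether $r$ is enabled, and turns resolutions of $\widehat S\|\widehat G$ into resolutions of $S'\|\widehat G$.

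Conversely, divide a resolution of $S'\|\widehat G$ into maximal segments of $u$-transitions. The supervisor states on each segment form the beginning of a sequence. Completing each sequence arbitrarily gives a resolution of $\widehat S\|\widehat G$ with the same world. Now apply (3). □

We can now state the main results.

**Theorem 2.** Let $\preceq$ be intermediate. The following hold in each of the settings (S1) and (S2).

(1) The $\preceq$-control problem is 2EXPTIME-hard, even for a fixed plant. For $\sqsubseteq_{ft}$, $\sqsubseteq_{rt}$ and $\sqsubseteq_{pw}$ it is 2EXPTIME-complete.

(2) There are a fixed plant and specifications $R_n$ with $O(n)$ states for which the $\preceq$-control problem is solvable but, for all large $n$, every solution has at least $2^{2^n}$ states.

*Proof.* (1) Take $G$ and $R$ from Lemma 5, or $\widehat G$ and $\widehat R$ in (S2). If $\mathrm{Safe}(N)$ holds, Lemma 5(1) and Lemma 7(1,3) give a solution for $\sqsubseteq_{pw}$, and hence for $\preceq$.

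Conversely, a solution for $\preceq$ is one for $\sqsubseteq_{ft}$. It gives a supervisor $S$ with $S\|G\sqsubseteq_wR$, directly in (S1) and by Lemma 7(4,2) in (S2). So $\mathrm{Safe}(N)$ holds by Lemma 5(2). Now apply Proposition 1 and Corollary 1.

(2) Take $\Gamma=\Delta$ and $D=\{1\}$, so that trees are infinite words $a$. Let $N$ run $N_{H,n}$ on $(a,c)$, and run $C$ on $a$ with $\square$ forbidden. It has $O(n)$ states. By Lemma 3 and Observation 2, the unique witness of $\mathrm{Safe}(N)$ is $\kappa_{\ell(n)}$. This word has at least $2^{\ell(n)-1}$ distinct suffixes, one for each counter value.

The instance constructed in (1) is therefore solvable. By Lemma 5(2) and Lemma 7(4), every solution, in either setting, has at least $2^{(\ell(n)-1)/t}$ states. This is at least $2^{2^n}$ for $n>2t$. □

For a fixed plant, the bound in Theorem 1 is thus optimal up to a constant factor in the top exponent, even if maximal permissiveness is given up.

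**Theorem 3.** In each of the settings (S1) and (S2), the $\preceq$-target problem is 2EXPSPACE-hard for every intermediate $\preceq$. The target and range problems are 2EXPSPACE-complete for $\sqsubseteq_{ft}$ and $\sqsubseteq_{rt}$, and 3EXPTIME-complete for $\sqsubseteq_{pw}$.

*Proof.* The upper bounds are in Corollary 1. Take $G$ and $R$ from Lemma 6, or $\widehat G$ and $\widehat R$ in (S2). If $\mathrm{Cover}(N)$ holds, Lemma 6(1) and Lemma 7(1,3) give a solution for $\sqsubseteq_{pw}$, and hence for every intermediate relation.

Let $|D|=1$, and suppose that the $\preceq$-target problem is solvable. Then so is the $\sqsubseteq_{ft}$-target problem, which has a finite solution by Corollary 1. Using Lemma 7(4,2) in (S2), we obtain a finite $S$ with $R\sqsubseteq_wS\|G\sqsubseteq_wR$. Lemma 6(3) gives $\mathrm{Cover}(N)$.

Let $|D|=2$, and suppose that the $\sqsubseteq_{pw}$-target problem is solvable. Using Lemma 7(4,1) in (S2), we obtain $S$ such that $S\|G$ and $R$ have the same worlds. Lemma 6(2) gives $\mathrm{Cover}(N)$.

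The lower bounds now follow from Proposition 1(2). □

## 6 Relations to Other Control Problems

By Lemma 1, the maximally permissive supervisor $\mathcal A$ of [15], when it exists, also solves each intermediate control problem. It may then be more restrictive than necessary. Detecting this is harder than constructing $\mathcal A$.

**Corollary 2.** Let $*\in\{ft,rt,pw\}$. Given $G$ and $R$ for which the $\sqsubseteq_{cc}$-control problem is solvable, it is 2EXPTIME-complete to decide whether some solution $S$ of the $\sqsubseteq_*$-control problem satisfies $S\|G\not\sqsubseteq\mathcal A\|G$.

*Proof.* By Theorem 1, it suffices to test $S^\uparrow\|G\sqsubseteq\mathcal A\|G$, which takes time polynomial in the sizes of these automata.

For hardness, take the automata in Lemma 5. Give each a single new initial state, from which a new controllable, non-required event $g$ leads to the old initial states. Disabling $g$ solves the $\sqsubseteq_{cc}$-control problem.

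No solution of that problem enables $g$ initially. After $g$, a state with plant component $(c,d)$ would be related to a triple $(q,a,c')$. This triple has a required $(a,d)$-transition to a state that enables $o$, whereas every $(a,d)$-successor of $(c,d)$ refuses $o$.

So $\mathcal A\|G$ performs no event. The desired $S$ therefore exists iff some $\sqsubseteq_*$-solution enables $g$ initially, that is, iff the original instance is solvable. □

The time hierarchy theorem gives two unconditional separations.

**Corollary 3.** No intermediate control problem reduces in polynomial time to the $\sqsubseteq_{cc}$-control problem. The $\sqsubseteq_{pw}$-range problem does not reduce in polynomial time to the $\sqsubseteq_{pw}$-control problem.

*Proof.* By [15] and Theorems 2 and 3, such reductions would give EXPTIME $=$ 2EXPTIME and 2EXPTIME $=$ 3EXPTIME, respectively. □

The interval of relations in Theorem 2 cannot be extended to cc-simulation, by [15]. At the other end, it cannot be extended to failure refinement, in the style of [8], where Definition 1(1) is imposed only on the last state of a run. That relation demands that for all $y$ and $x$ reachable by a word $s$, some $z$ reachable by $s$ satisfies $I_r(z)\subseteq I(y)\cap I(x)$. This depends on $s$ only through the sets of plant and specification states that it reaches. Solvability is thus a safety game on $\wp(X)\times\wp(Z)$, in which the supervisor chooses the enabled events and its opponent chooses one of them. This game can be solved in exponential time.

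## 7 Conclusion

Decidability and maximal permissiveness for control with required events extend from cc-simulation to failure traces, ready traces and possible worlds. The exponential bounds on time and supervisor size extend to no intermediate relation, even with a fixed plant and a single required event. Demanding equivalence raises the complexity to 2EXPSPACE for failure and ready traces, and to 3EXPTIME for possible worlds.

We have not determined the constant in the top exponent of the supervisor size. Our reductions for the target problem also vary the plant, and we leave open whether a fixed plant suffices there.
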